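\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{problem*}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{{\mathsf{T}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Semidefinite Formulations of Lyapunov Priors in Kernel-Based Identification: Nearly Matching Bounds on the Number of Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

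\begin{abstract}
Kernel-based identification with a stability prior requires a Lyapunov inequality at every point of a region. Khosravi and Smith replace this requirement by constraints on a grid. For models of norm at most $\rho$ on the unit ball of $\R^n$, their grid has order $\rho^n\log\rho$ points. We ask how far this can be improved by a semidefinite formulation that depends on the data only through $\rho$. The formulation may use any auxiliary variables and matrix inequalities of any order. It must accept the models with decay margin one and guarantee margin one half, and its size is its total number of matrix entries. For fixed $n$ and any sufficiently smooth kernel, we construct a formulation of size $O(\rho^{n/4})$. For $n\ge13$ and a class of kernels that includes the Gaussian kernels and the polynomial kernels of degree at least five, we prove that every formulation has size at least a constant times $\rho^{n/4-3}$. For these kernels the optimal exponent is therefore $n/4$, up to an additive constant independent of $n$. The same exponents hold for approximating the nonnegative quartic polynomials on a cube.
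\end{abstract}

\section{Introduction}
A model fitted to a few trajectories of a stable system need not be stable. One remedy is to include a Lyapunov inequality in the estimation problem. This gives one constraint for each state, and these constraints must be replaced by a finite system before the problem can be solved. The size of that system limits the problems to which the method applies.

In \cite{KS}, a vector field in a reproducing kernel Hilbert space (RKHS) is identified together with a quadratic Lyapunov function. A change of variables makes the problem convex, and the Lyapunov inequality is imposed on a so-called $(\alpha,\beta)$-grid. In \cite{AS}, general pointwise constraints in an RKHS are enforced on a covering with second-order cone corrections. The kernel sum-of-squares method of \cite{RMB}, applied to control in \cite{BCRB}, has rates that improve with smoothness, provided that the constrained function is a sum of squares of smooth functions. Auxiliary variables can also give large savings: in \cite{BN}, the second-order cone is approximated by linear programs whose size is logarithmic in the inverse accuracy. One may thus hope that very smooth kernels admit formulations far smaller than any grid.

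Several obstructions are known. It is shown in \cite{Sch} that the cone of nonnegative quartic forms in four or more variables has no exact semidefinite formulation. This is the closest result to our lower bound, but it gives no rate for approximate formulations. Lower bounds for formulations with blocks of restricted order are given in \cite{Ave,Faw,SP}. For unrestricted semidefinite formulations, lower bounds in growing dimension are proved in \cite{LRS} and, more recently, in \cite{GHR,KL,BI}. These results do not determine the exponent of the accuracy in a fixed dimension, which is the quantity that governs the refinement of a grid.

In this paper, we determine that exponent up to an additive constant. Let $\sigma^*(\rho)$ be the least number of matrix entries in a semidefinite formulation that enforces the Lyapunov inequality on the unit ball for models of norm at most $\rho$, losing at most half of the decay margin. For Gaussian kernels, and for polynomial kernels of degree at least five, we prove
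\begin{equation}\label{eq:main}
c\,\rho^{n/4-3}\ \le\ \sigma^*(\rho)\ \le\ C\rho^{n/4}
\end{equation}
for every fixed $n\ge13$ and all large $\rho$. The upper bound holds in every dimension and uses matrix inequalities of bounded order. Thus the size $\rho^n\log\rho$ of the grid in \cite{KS} can be reduced to about its fourth root. Beyond that, neither large matrix inequalities nor analyticity of the kernel can save more than a factor of order $\rho^3$.

The exponent has a classical counterpart. Nonnegative $C^{3,1}$ functions are sums of squares of $C^{1,1}$ functions \cite{FP}, but in general not of $C^2$ functions \cite{BBCP}. Our upper bound rests on a polynomial version of the first fact. The lower bound uses a quartic form that is not a sum of squares, as do \cite{BBCP,Sch}, and takes square roots of semidefinite factors, as do \cite{Sch,LRS}. The difficulty is that these square roots have no useful regularity. We treat them by an induction that removes one coordinate at a time and gains half a derivative at each step, with constants independent of the order of the matrices.

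\section{Notations and Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm of a vector, the Frobenius norm of a matrix, and the norm of an abstract Hilbert space. The $L^2$ norm of a scalar or matrix-valued function is $\|\cdot\|_2$. For symmetric matrices, $\ip{A}{B}=\tr(AB)$, and $A\succeq0$ means that $A$ is positive semidefinite. The space of real polynomials of degree at most four on $\R^n$ is $\Vc_n$, and $|p|$ is the largest absolute value of a coefficient of $p$. A polynomial is \emph{SOS} if it is a sum of squares of polynomials. The letters $c$ and $C$ denote positive constants that may depend on the dimension and the kernel and may change between occurrences.

Polynomials of bounded degree form a finite-dimensional space. We often use two consequences: this space is closed under pointwise limits, and convergence on a dense set implies convergence of the coefficients.

The next two lemmas are known, and we include their short proofs. The first concerns the Choi--Lam form \cite{CL},
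\[
M(t):=t_1^2t_2^2+t_2^2t_3^2+t_3^2t_1^2+t_4^4-4t_1t_2t_3t_4,\qquad t\in\R^4,
\]
which is nonnegative by the inequality of arithmetic and geometric means.

\begin{lemma}\label{lem:CL}
If a polynomial $q$ satisfies $q^2\le bM$ on $\R^4$ for some $b>0$, then $q=0$.
\end{lemma}
\begin{proof}
The growth of $q$ at zero and at infinity shows that it is a quadratic form. On the plane $t_2=t_3=0$ we have $q^2\le bt_4^4$, so $q$ contains neither $t_1^2$ nor $t_1t_4$. By symmetry,
$q=a_0t_4^2+a_1t_2t_3+a_2t_3t_1+a_3t_1t_2$.
The form $M$ vanishes at $(e_1,e_2,e_3,1)$ whenever $e_i=\pm1$ and $e_1e_2e_3=1$. This gives $a_0+a_1e_1+a_2e_2+a_3e_3=0$. The four vectors $(1,e_1,e_2,e_3)$ are orthogonal, so all $a_i$ vanish.
\end{proof}

The second is a case of the inequality in \cite{BKS}, which extends that of Powers and St{\o}rmer \cite{PS}.

\begin{lemma}\label{lem:sqrt}
If $R,S\succeq0$, then $\|(R-S)^2\|\le\|R^2-S^2\|$.
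\end{lemma}
\begin{proof}
Let $(v_i)$ be an orthonormal eigenbasis of $R-S$, with eigenvalues $\mu_i$. From $R^2-S^2=R(R-S)+(R-S)S$ we get
\[
|v_i^\T(R^2-S^2)v_i|=|\mu_i|\,v_i^\T(R+S)v_i\ge\mu_i^2 .
\]
Now square and sum over $i$.
\end{proof}

\section{Problem Statement}
Let $\Omega$ be the closed unit ball of $\R^n$ and let $\Hc$ be an RKHS of vector fields $g:\Omega\to\R^n$. Put $\Hc_0:=\{g\in\Hc: g(0)=0\}$ and
\[
\Sc_m:=\{g\in\Hc_0:\ x^\T g(x)\le-m\|x\|^2\ \text{ for all }x\in\Omega\}.
\]
If $P$ is positive definite, $m>0$ and $Pf\in\Sc_m$, then $\frac12x^\T Px$ is a Lyapunov function for $\dot x=f(x)$. Its sublevel sets contained in $\Omega$ lie in the region of attraction of the origin. With the variable $g=Pf$ and data $(x_i,y_i)$, the convex problem of \cite{KS} takes the following form before discretization:
\begin{equation}\label{eq:id}
\min_{P\succeq I,\ g\in\Sc_1}\ \sum_i\|Py_i-g(x_i)\|^2+\lambda\|g\|_\Hc^2 .
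\end{equation}

\begin{definition}\label{def:form}
A subset $\Cc$ of a real vector space has a \emph{semidefinite formulation of size $\sigma$} if
\[
\Cc=\{g:\ \exists v\in\R^k,\ E(g,v)=0,\ L_j(g,v)\succeq0\ \text{ for } j=1,\dots,N\},
\]
where $E$ and the $L_j$ are affine, $L_j$ takes values in the symmetric matrices of order $\ell_j$, and $\sigma=\sum_j\ell_j^2$. A set $\Cc\subseteq\Hc_0$ is \emph{valid at level $\rho$} if every $g\in\Hc_0$ with $\|g\|_\Hc\le\rho$ satisfies
\[
g\in\Sc_1\ \Longrightarrow\ g\in\Cc\ \Longrightarrow\ g\in\Sc_{1/2}.
\]
The least size of a formulation that is valid at level $\rho$ is denoted by $\sigma^*(\rho)$.
\end{definition}

The size is within a factor of two of the dimension of the semidefinite cone used. Auxiliary variables, equations and the norm bound are not counted.

Validity is the property needed in \eqref{eq:id}. Let $J_0$ be the cost of any feasible point and let $\rho\ge(J_0/\lambda)^{1/2}$. Every point of cost at most $J_0$ has $\|g\|_\Hc\le\rho$. Hence, if $\Sc_1$ is replaced by a valid set, the optimal value does not increase and every minimizer has $g\in\Sc_{1/2}$. The level $\rho$ grows as the regularization is weakened.

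We use two assumptions, which are verified for common kernels in Section~\ref{sec:ex}.
\begin{itemize}
\item[(A1)] $\Hc$ is continuously embedded in $C^5(\Omega,\R^n)$.
\item[(A2)] There is a function $w:\Omega\to[1,\infty)$ such that $wq\in\Hc$ for every polynomial vector field $q$ of degree at most five.
\end{itemize}
Under (A1), the first two derivatives of $g$ are $O(\rho)$. Theorem~1 of \cite{KS} then gives a valid formulation from an $(\alpha,\beta)$-grid with $\alpha$ and $\beta$ of order $1/\rho$. Such a grid covers $\{\beta\le\|x\|\le1\}$ by balls of radius $\alpha\|z\|$ around its points $z$, which takes order $\alpha^{-n}\log(1/\beta)$ points. Thus $\sigma^*(\rho)=O(\rho^n\log\rho)$.

\begin{problem*}
For a fixed kernel and a fixed dimension, find the rate of growth of $\sigma^*(\rho)$ as $\rho\to\infty$.
\end{problem*}

\section{Main Results: Size of Semidefinite Formulations}
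We first prove the upper bound in \eqref{eq:main}. The remaining subsections prove the lower bound by showing that a smaller formulation would force $M$ to be SOS.

\subsection{From Grid Points to Local Sums of Squares}
We replace the value of the Lie derivative at a grid point by a cubic Taylor polynomial. The next lemma certifies such a polynomial with a loss of the same order as the Taylor remainder.

\begin{lemma}\label{lem:FP}
There is a constant $C_n$ with the following property. Let $q$ be a polynomial of degree at most three with $q(y)+\|y\|^4\ge0$ on $\R^n$, and let $\delta>0$. Then, for some $\mu\ge0$, the polynomial
\[
q(y)+\mu(\|y\|^2-\delta^2)+C_n(\|y\|^4+\delta^4)
\]
is SOS.
\end{lemma}
\begin{proof}
\underline{Step I.} Suppose that $q=Q+H$, where $Q$ is a quadratic form and $H$ is a cubic form. We show that $q+C'\|y\|^4$ is SOS, with $C'$ depending only on $n$.

Nonnegativity along the lines through the origin gives $Q\ge0$ and $H^2\le4Q\|y\|^4$. After a rotation, $Q=\sum_i b_i^2y_i^2$ with $b_1\ge\dots\ge b_n\ge0$. Write $H=\sum_i y_iH_i(y_i,\dots,y_n)$ with quadratic forms $H_i$. On the subspace $y_1=\dots=y_{i-1}=0$ we have $|H(y)|\le2b_i\|y\|^3$. Hence $H_i=2b_iW_i$ for a quadratic form $W_i$ whose coefficients are bounded in terms of $n$. It follows that
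\[
q=\sum_i(b_iy_i+W_i)^2-\sum_iW_i^2 .
\]
For every symmetric matrix $W$, the form $\|W\|^2\|y\|^4-(y^\T Wy)^2$ is SOS by Lagrange's identity. This proves the claim.

\underline{Step II.} For general $q$, put
\[
F_\mu(y):=q(y)+\|y\|^4+\mu(\|y\|^2-\delta^2),\qquad \psi(\mu):=\min_yF_\mu(y).
\]
The function $\psi$ is finite and concave on $\R$, with $\psi(0)\ge0$ and $\psi(\mu)\le q(0)-\mu\delta^2$. Let $\mu$ maximize it on $[0,\infty)$. If $\mu'>\mu$ and $y'$ minimizes $F_{\mu'}$, then
\[
\psi(\mu)\ge\psi(\mu')\ge\psi(\mu)+(\mu'-\mu)(\|y'\|^2-\delta^2),
\]
so $\|y'\|\le\delta$. Letting $\mu'\downarrow\mu$, we obtain a minimizer $y_*$ of $F_\mu$ with $\|y_*\|\le\delta$.

The polynomial $u\mapsto F_\mu(y_*+u)-\psi(\mu)$ is nonnegative, has no constant or linear term, and has quartic part $\|u\|^4$. Since $\psi(\mu)\ge0$, Step~I shows that $F_\mu(y)+C'\|y-y_*\|^4$ is SOS. With $a=\|y\|^2$ and $b=\|y_*\|^2$, we have
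\[
8a^2+8b^2-\|y-y_*\|^4=4(a-b)^2+\|y+y_*\|^2\big(2a+2b+\|y-y_*\|^2\big).
\]
Thus $8\|y\|^4+8\delta^4-\|y-y_*\|^4$ is SOS, and we may take $C_n=1+8C'$.
\end{proof}

\begin{theorem}\label{thm:upper}
Under (A1), $\sigma^*(\rho)\le C\rho^{n/4}$ for every $n\ge1$ and $\rho\ge1$. Matrix inequalities of order at most $\binom{n+2}{2}$ suffice.
\end{theorem}
\begin{proof}
For $\xi\in\R^n$, let $r=\sin\xi_1$ and let $\theta$ be the unit vector with spherical angles $\xi_2,\dots,\xi_n$, with $\theta=1$ if $n=1$. The map $\xi\mapsto x=r\theta$ is onto $\Omega$. For $g\in\Hc_0$ define
\[
\phi_g(\xi):=-\int_0^1\theta^\T\mathrm{D}g(sr\theta)\,\theta\,ds .
\]
Then $x^\T g(x)=-\|x\|^2\phi_g(\xi)$. By continuity, $g\in\Sc_m$ if and only if $\phi_g\ge m$ on $\R^n$. The function $\phi_g$ is $2\pi$-periodic in each coordinate and depends linearly on $g$. Let $q_\xi(y)$ be the cubic Taylor polynomial of $\phi_g-1$ at $\xi$. By (A1), there is $K=C\rho$ such that $\|g\|_\Hc\le\rho$ implies
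\begin{equation}\label{eq:taylor}
|\phi_g(\xi+y)-1-q_\xi(y)|\le K\|y\|^4\qquad\text{for all }\xi,y\in\R^n .
\end{equation}
Define $\delta$ by $(2C_n+1)K\delta^4=1/2$, and cover $[0,2\pi]^n$ by $O(\rho^{n/4})$ balls of radius $\delta$. At each center $\xi$, impose
\begin{equation}\label{eq:lmi}
\mu_\xi\ge0,\qquad K^{-1}q_\xi(y)+\mu_\xi(\|y\|^2-\delta^2)+C_n(\|y\|^4+\delta^4)\ \text{ is SOS}.
\end{equation}
This requires one scalar inequality, one positive semidefinite Gram matrix of order $\binom{n+2}{2}$, and linear equations.

Let $\|g\|_\Hc\le\rho$. If $g\in\Sc_1$, then \eqref{eq:taylor} gives $K^{-1}q_\xi+\|y\|^4\ge0$ on $\R^n$, and \eqref{eq:lmi} is feasible by Lemma~\ref{lem:FP}. Conversely, \eqref{eq:lmi} gives $q_\xi(y)\ge-2C_nK\delta^4$ for $\|y\|\le\delta$. Then \eqref{eq:taylor} gives $\phi_g\ge1/2$ on every ball of the covering, so $g\in\Sc_{1/2}$.
\end{proof}

\begin{remark}
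The centers can be chosen with $\sin\xi_1\ne0$. Then \eqref{eq:lmi} involves $g$ only through its derivatives of order at most three at finitely many points. The projection argument of \cite{KS} therefore still reduces the estimation problem to a finite combination of kernel sections and their derivatives.
\end{remark}

\subsection{From Formulations to Pairs of Matrix Functions}
The induction is carried out on the following objects.

\begin{definition}
Let $d\ge0$. A \emph{$d$-pair} consists of a number $\kappa>0$ and two square-integrable functions $A(\omega,a,U)$ and $B(\omega,y,z)$, whose values are positive semidefinite matrices of a common, arbitrary order. Here $a,y\in\R^4$, $U\in[0,1]^{4\times d}$, $z\in[0,1]^d$, and $\omega$ ranges over a unit cube of any dimension, possibly zero. The \emph{profile} of the pair is
\[
\nu(t):=\int\ip{A(\omega,\,y+\kappa Uz-t,\,U)}{B(\omega,y,z)}\,d\omega\,dy\,dU\,dz,\qquad t\in\R^4,
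\]
and its \emph{cost} is $\kappa^{-d/2}\|A\|_2\|B\|_2$.
\end{definition}

By the Cauchy--Schwarz inequality, $0\le\nu\le\|A\|_2\|B\|_2$. Pairs can also be rescaled. For $b,L>0$, the functions $bL^2A(\omega,La,U)$ and $L^2B(\omega,Ly,z)$, with parameter $\kappa/L$, form a $d$-pair with
\begin{equation}\label{eq:scale}
\text{profile }\ b\,\nu(Lt)\qquad\text{and cost multiplied by }\ bL^{d/2}.
\end{equation}

Let $n=d+4$ and write $x=(y,z)\in\R^4\times\R^d$. Consider the nonnegative quartics
\[
p_{a,U}(x):=M(y+Uz-a),\qquad a\in[-1,d+2]^4,\quad U\in[0,1]^{4\times d}.
\]
The next lemma combines the factorization argument of \cite{Yan,GPT} with a rescaling in the spirit of \cite{BDP}.

\begin{lemma}\label{lem:factor}
Let $0<\epsilon\le1$ and let $\Cc\subseteq\Vc_n$ have a semidefinite formulation of size $\sigma$. Suppose that $\Cc$ contains every $p_{a,U}$, and that each member of $\Cc$ is at least $-\epsilon$ on $[0,1]^n$. Then some $d$-pair has cost at most $C\sqrt{\sigma+1}$ and profile $M(t)+\epsilon$ for $\|t\|\le1$.
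\end{lemma}
\begin{proof}
\underline{Step I: factorization.} Restrict $(p,v)$ to the affine hull of the feasible set. Compress each $L_j$ to its range at a relative interior point of that set. This leaves the feasible set unchanged and makes the inequalities strictly feasible.

For $x\in[0,1]^n$, the affine function $p(x)+\epsilon$ is nonnegative on the feasible set. By strong duality, it equals $B_0(x)+\sum_{j\ge1}\ip{L_j(p,v)}{B_j(x)}$ there, for some $B_0(x)\ge0$ and $B_j(x)\succeq0$. Choose a feasible $v(a,U)$ for each $p_{a,U}$. Both choices can be made semialgebraic, and hence measurable. Put $A_0=1$, $\ell_0=1$, and $A_j(a,U)=L_j(p_{a,U},v(a,U))$ for $j\ge1$. Then
\begin{equation}\label{eq:factor}
p_{a,U}(x)+\epsilon=\sum_{j=0}^NS_j(a,U,x),\qquad S_j:=\ip{A_j(a,U)}{B_j(x)}\ge0 .
\end{equation}
In particular, each $S_j$ is bounded.

\underline{Step II: normalization.} Fix $j$. Compress both factors to the span of the ranges of the matrices $A_j(a,U)$. A finite sum of these matrices is positive definite on that span, so $B_j$ is now bounded. Next compress both factors to the span of the ranges of the $B_j(x)$, which makes $A_j$ bounded as well. Neither operation changes $S_j$. Discard the block if its order has become zero.

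For $\zeta>0$ and $Z\succeq0$, let $\mathcal N(Z):=\|\ip{A_j(\cdot)}{Z}\|_2+\zeta\tr Z$. Let $Z_0$ maximize the determinant on the compact convex set $\{Z\succeq0:\mathcal N(Z)\le1\}$. It is positive definite. First-order optimality and homogeneity give
\[
\tr(Z_0^{-1}Z)\le\ell_j\,\mathcal N(Z)\qquad\text{for all }Z\succeq0 .
\]
The factors $A_j'=Z_0^{1/2}A_jZ_0^{1/2}$ and $B_j'=Z_0^{-1/2}B_jZ_0^{-1/2}$ have inner product $S_j$. The trace of a positive semidefinite matrix bounds its Frobenius norm, so
\[
\|A_j'\|_2\le1,\qquad \|B_j'\|_2\le\ell_j\big(\|S_j\|_2+\zeta\|\tr B_j\|_2\big).
\]
For small $\zeta$, the last quantity is at most $b_j:=\ell_j\|S_j\|_2+1/(N+1)$.

Let $A$ and $B$ be block diagonal, with blocks $b_j^{1/2}A_j'$ and $b_j^{-1/2}B_j'$. Since all $S_j$ are nonnegative,
\[
\|A\|_2\|B\|_2\le\sum_jb_j\le1+\sqrt{\sigma+1}\,\Big(\sum_j\|S_j\|_2^2\Big)^{1/2}
\le1+\sqrt{\sigma+1}\,\Big\|\sum_jS_j\Big\|_2\le C\sqrt{\sigma+1}.
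\]
Extend $A$ and $B$ by zero in $a$ and $y$, and take $\kappa=1$. If $y\in[0,1]^4$ and $\|t\|\le1$, then $y+Uz-t\in[-1,d+2]^4$. Hence \eqref{eq:factor} gives the stated profile.
\end{proof}

\subsection{Removing One Coordinate at a Time}
Let a hat denote the unitary Fourier transform in the variable $a$ or $y$. For a fixed frequency $\tau$, we write $\|\hat A(\tau)\|_2$ for the $L^2$ norm in all the other variables. The following gain of half a derivative is familiar from velocity averaging \cite{GLPS}.

\begin{lemma}\label{lem:avg}
Let $(A,B)$ be a $d$-pair with $d\ge1$. Write $U=[u,U']$ and $z=(z_1,z')$, and define
\[
G(\omega,z_1,a,U'):=\int_{[0,1]^4}A(\omega,\,a+\kappa z_1u,\,[u,U'])\,du .
\]
With $(\omega,z_1)$ in the role of $\omega$, the functions $(G,B)$ form a $(d-1)$-pair with the same $\kappa$ and the same profile. Moreover,
\begin{equation}\label{eq:gain}
\|\hat G(\tau)\|_2^2\le\frac{4\pi}{\kappa\|\tau\|}\,\|\hat A(\tau)\|_2^2\qquad\text{for almost every }\tau .
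\end{equation}
If $G_h$ is obtained from $G$ by replacing $a$ with $a-h$, then
\begin{equation}\label{eq:shift}
\|G_h-G\|_2^2\le\frac{8\pi\|h\|}{\kappa}\,\|A\|_2^2 .
\end{equation}
\end{lemma}
\begin{proof}
We have $G\succeq0$ and $\|G\|_2\le\|A\|_2$. The profiles agree by Fubini's theorem. Suppressing the other variables,
\[
\hat G(\tau,z_1)=\int_{[0,1]^4}e^{i\kappa z_1\tau^\T u}\hat A(\tau,u)\,du .
\]
Some coordinate of $\tau$, say the first, satisfies $|\tau_1|\ge\|\tau\|/2$. Apply the Cauchy--Schwarz inequality in $u_2,u_3,u_4$ and Plancherel's theorem in $u_1$. This gives
\[
\int_0^1\|\hat G(\tau,z_1)\|^2dz_1\le\frac{2\pi}{\kappa|\tau_1|}\int\|\hat A(\tau,u)\|^2du,
\]
which implies \eqref{eq:gain}. Inequality \eqref{eq:shift} follows from \eqref{eq:gain} and $|e^{-i\tau^\T h}-1|^2\le2\|\tau\|\|h\|$.
\end{proof}

\begin{definition}
The set $\Pc_d$ consists of the functions $p:\R^4\to\R$ with the following property. For every $\eta>0$ and every finite subset of $\R^4$, there is a $d$-pair of cost at most $\eta$ whose profile is within $\eta$ of $p$ on that subset.
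\end{definition}

The set $\Pc_d$ is closed under pointwise limits. Part (iii) of the next lemma is the inductive step.

\begin{lemma}\label{lem:P}
We have $\Pc_0\subseteq\{0\}$. Moreover, every $p\in\Pc_d$ has the following properties.
\begin{itemize}
\item[(i)] It is a nonnegative polynomial.
\item[(ii)] If $\deg p\le4$, then the homogeneous quartic part of $p$ belongs to $\Pc_d$.
\item[(iii)] If $d\ge1$, there is a map $X$ from $\R^4$ to a real Hilbert space such that $\|X(s)\|^2=p(s)$ and, for every $h\in\R^4$, the function $s\mapsto\|X(s+h)-X(s)\|^2$ belongs to $\Pc_{d-1}$.
\end{itemize}
\end{lemma}
\begin{proof}
For $d=0$, the profile is bounded by the cost. This proves the first assertion, and we now assume $d\ge1$.

(i) Take a $d$-pair of cost at most $\eta$. Applying Lemma~\ref{lem:avg} $d$ times gives a $0$-pair $(G^0,B)$ with the same profile $\nu$. By Plancherel's theorem, $\nu(t)=\int e^{-i\tau^\T t}\chi(\tau)\,d\tau$, where $\chi$ is integrable and $|\chi(\tau)|\le\|\widehat{G^0}(\tau)\|_2\|\hat B(\tau)\|_2$. By \eqref{eq:gain} and the Cauchy--Schwarz inequality,
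\[
\int\|\tau\|^{d/2}|\chi(\tau)|\,d\tau\le(4\pi)^{d/2}\eta .
\]
Let $r=\lceil d/2\rceil$. In the integral for $\nu$, drop the region $\|\tau\|>1$. On the remaining region, replace the exponential by its Taylor polynomial of degree $r-1$. The result is a polynomial in $t$ of degree less than $r$ that differs from $\nu(t)$ by at most $C\eta(1+\|t\|^r)$. Thus $p$ is a pointwise limit of polynomials of bounded degree. It is nonnegative because all profiles are.

(ii) By \eqref{eq:scale}, the function $L^{-4}p(Lt)$ belongs to $\Pc_d$ for each $L>0$. Let $L\to\infty$.

(iii) Take a net of $d$-pairs whose costs tend to zero and whose profiles tend pointwise to $p$. For each pair $(A,B)$, let $G$ be as in Lemma~\ref{lem:avg} and let $R=G^{1/2}$ be its pointwise square root. Define
\[
\widetilde X(s):=R(\omega,z_1,\,y+\kappa U'z'-s,\,U')\,B(\omega,y,z)^{1/2},
\]
regarded as a matrix-valued $L^2$ function of $(\omega,y,U',z)$. Then $\|\widetilde X(s)\|_2^2=\nu(s)$.

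Fix $h$ and put $R_h=G_h^{1/2}$. The function $s\mapsto\|\widetilde X(s+h)-\widetilde X(s)\|_2^2$ is the profile of the $(d-1)$-pair $((R_h-R)^2,B)$. By Lemma~\ref{lem:sqrt} and \eqref{eq:shift}, the cost of this pair is at most
\begin{equation}\label{eq:cost}
\kappa^{-(d-1)/2}\|G_h-G\|_2\|B\|_2\le(8\pi\|h\|)^{1/2}\,\kappa^{-d/2}\|A\|_2\|B\|_2 ,
\end{equation}
which tends to zero along the net.

The Gram kernels $\ip{\widetilde X(s)}{\widetilde X(s')}$ are bounded in absolute value by $(\nu(s)\nu(s'))^{1/2}$. By Tychonoff's theorem, a subnet converges pointwise to a finite positive semidefinite kernel. This limit is the Gram kernel of a map $X$ into a real Hilbert space. We have $\|X(s)\|^2=p(s)$, and \eqref{eq:cost} gives the assertion about the increments.
\end{proof}

\subsection{Recovering a Sum of Squares}
The map $X$ in Lemma~\ref{lem:P} need not be continuous. The next lemma shows that a bound on the degree of its increments is enough to obtain an SOS representation.

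\begin{lemma}\label{lem:rigid}
Let $p$ be a quartic form, and let $X$ map $\R^4$ to a real Hilbert space with $\|X(s)\|^2=p(s)$. Suppose that, for every $h$, the function $s\mapsto\|X(s+h)-X(s)\|^2$ is a polynomial of degree at most three. Then $p$ is SOS.
\end{lemma}
\begin{proof}
Say that a Hilbert-valued map $Y$ on $\R^4$ has \emph{type $j$} if $s\mapsto\ip{Y(s)}{Y(s+h)}$ is a polynomial for each $h$, and
\[
\ip{Y(2s)}{Y(2s')}=4^j\ip{Y(s)}{Y(s')}\qquad\text{for all }s,s'.
\]
In this case $\|Y\|^2$ is a form of degree $2j$, so $\|Y(s)\|\le b\|s\|^j$ for some $b$. All the polynomials $\ip{Y(s)}{Y(s+h)}$ therefore have degree at most $2j$. Write $\gamma_h(s):=\|Y(s+h)-Y(s)\|^2$.

\underline{Step I: we may assume that $X$ has type $2$.} Consider the positive semidefinite kernels $\Gamma$ on $\R^4$ such that $\Gamma(s,s)=p(s)$ and, for each $h$,
\[
p(s)+p(s+h)-2\Gamma(s,s+h)
\]
is a polynomial in $s$ of degree at most three. They form a nonempty convex set. It is compact for pointwise convergence, since it is closed and $|\Gamma(s,s')|^2\le p(s)p(s')$. The continuous affine map $\Gamma\mapsto2^{-4}\Gamma(2\,\cdot,2\,\cdot)$ preserves this set. By the Markov--Kakutani theorem it has a fixed point. Replace $X$ by a map with that Gram kernel.

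\underline{Step II: if $Y$ is continuous and has type $j$, then $\gamma_h$ has no terms of degree $2j$.} The scaling relation gives $\gamma_h(s)=4^{jk}\gamma_{h/2^k}(s/2^k)$ for all $k\ge0$. Hence $\gamma_h$ and $\gamma_{h/2^k}$ have the same part of degree $2j$. By continuity, $\gamma_{h/2^k}\to0$ pointwise as $k\to\infty$, so this part vanishes. In particular, a continuous map of type $0$ is constant.

\underline{Step III: differentiation.} Suppose that $Y$ has type $j\ge1$ and that no $\gamma_h$ has terms of degree $2j$. We show that $Y$ has continuous partial derivatives of type $j-1$.

Since $\gamma_h\ge0$, its degree is at most $2j-2$. For $h\neq0$, the polynomial $u\mapsto\|h\|^{-2j}\gamma_h(\|h\|u)$ is bounded on the unit ball, uniformly in $h$. Its coefficients are therefore uniformly bounded. For some $b'$ independent of $s$ and $h$, this gives
\[
\gamma_h(s)\le b'\|h\|^2(\|s\|+\|h\|)^{2j-2}.
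\]
Thus $Y$ is locally Lipschitz.

Fix a coordinate vector $e$ and put $D_r(s)=(Y(s+re)-Y(s))/r$. A Lipschitz curve in a Hilbert space is differentiable almost everywhere \cite[Chapter~5]{BL}. So $D_r(s)$ converges as $r\to0$ for a dense set of $s$. The functions $\|D_r(s)-D_{r'}(s)\|^2$ are polynomials in $s$ of degree at most $2j$. They tend to zero on a dense set as $r,r'\to0$, and hence locally uniformly. It follows that $D_r$ converges locally uniformly to a continuous derivative $\partial_eY$.

The functions $\ip{\partial_eY(s)}{\partial_eY(s+h)}$ are limits of polynomials of bounded degree. Finally,
\[
\ip{D_{2r}(2s)}{D_{2r}(2s')}=4^{j-1}\ip{D_r(s)}{D_r(s')},
\]
so $\partial_eY$ has type $j-1$.

\underline{Step IV: conclusion.} Step~III applies to $X$ by hypothesis, so the first partial derivatives of $X$ are continuous and have type $1$. By Steps~II and~III, the second partial derivatives are continuous and have type $0$. By Step~II they are constant. Thus $X$ is a polynomial map with values in a finite-dimensional subspace, and $p=\|X\|^2$ is SOS.
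\end{proof}

\begin{proposition}\label{prop:zero}
Let $d\ge0$, and let $p\in\Pc_d$ be a quartic form with $p\le bM$ for some $b>0$. Then $p=0$. In particular, $M+1\notin\Pc_d$.
\end{proposition}
\begin{proof}
We use induction on $d$. The case $d=0$ is contained in Lemma~\ref{lem:P}. For $d\ge1$, take $X$ from Lemma~\ref{lem:P}(iii). For each $h$, the function $\gamma_h(s)=\|X(s+h)-X(s)\|^2$ is a polynomial in $\Pc_{d-1}$, and
\[
0\le\gamma_h(s)\le2p(s)+2p(s+h).
\]
Thus $\deg\gamma_h\le4$, and its quartic part is at most $4p\le4bM$. This quartic part belongs to $\Pc_{d-1}$ by Lemma~\ref{lem:P}(ii), so it vanishes by the induction hypothesis. Lemma~\ref{lem:rigid} shows that $p$ is SOS, and Lemma~\ref{lem:CL} gives $p=0$.

If $M+1$ belonged to $\Pc_d$, then so would $M$ by Lemma~\ref{lem:P}(ii), contradicting what we have just proved.
\end{proof}

\subsection{The Lower Bound}
We first state the result for scalar polynomials.

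\begin{theorem}\label{thm:quartic}
Let $n\ge13$ and let $\Dc\subseteq\R^n$ have nonempty interior. There are $c,\epsilon_0>0$, depending only on $n$ and $\Dc$, such that the following holds for $0<\epsilon\le\epsilon_0$. Suppose that $\Cc\subseteq\Vc_n$ contains every polynomial $p$ that is nonnegative on $\R^n$ and has $|p|\le1$. Suppose also that each member of $\Cc$ is at least $-\epsilon$ on $\Dc$. Then every semidefinite formulation of $\Cc$ has size at least
\[
c\,\epsilon^{-(n/4-3)} .
\]
\end{theorem}
\begin{proof}
Let $d=n-4$, and let $\Phi$ be an affine bijection of $\R^n$ that maps $[0,1]^n$ into $\Dc$. Choose $b$ with $|p_{a,U}\circ\Phi^{-1}|\le b$ for all admissible $(a,U)$. If $\Cc$ has a formulation of size $\sigma$, so does $\{b\,p\circ\Phi:p\in\Cc\}$. For small $\epsilon$, this set satisfies the hypotheses of Lemma~\ref{lem:factor} with accuracy $\epsilon'=b\epsilon$.

Rescale the resulting pair as in \eqref{eq:scale}, with multiplier $1/\epsilon'$ and $L=(\epsilon')^{1/4}$. We obtain a $d$-pair whose profile is $M(t)+1$ for $\|t\|\le(\epsilon')^{-1/4}$ and whose cost is at most
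\[
C(\epsilon')^{d/8-1}\sqrt{\sigma+1}=C\big((\epsilon')^{n/4-3}(\sigma+1)\big)^{1/2}.
\]
If the theorem were false, there would be a sequence of formulations with $\epsilon\to0$ and $\epsilon^{n/4-3}\sigma\to0$. Since $n\ge13$, the costs would tend to zero. This would give $M+1\in\Pc_d$, contrary to Proposition~\ref{prop:zero}.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $n\ge13$ and assume (A2). Then $\sigma^*(\rho)\ge c\,\rho^{n/4-3}$ for all sufficiently large $\rho$.
\end{theorem}
\begin{proof}
By (A2), the formula $(\Lambda p)(x)=-w(x)p(x)x$ defines a linear map from $\Vc_n$ to $\Hc_0$. Choose $b$ with $\|\Lambda p\|_\Hc\le b|p|$. For $\rho\ge2b$, put $\epsilon=2b/\rho$ and $g_p=\Lambda(1+p/\epsilon)$. If $|p|\le1$, then $\|g_p\|_\Hc\le\rho$. Moreover,
\begin{equation}\label{eq:lie}
x^\T g_p(x)=-w(x)\big(1+p(x)/\epsilon\big)\|x\|^2 .
\end{equation}
Let $\Cc$ be valid at level $\rho$, with a formulation of size $\sigma$. The set
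\[
\Cc':=\{p\in\Vc_n:\ |p|\le1,\ g_p\in\Cc\}
\]
has a formulation of size $\sigma+2\dim\Vc_n$. If $p\ge0$ and $|p|\le1$, then $g_p\in\Sc_1$ by \eqref{eq:lie}, so $p\in\Cc'$. If $p\in\Cc'$, then $g_p\in\Sc_{1/2}\subseteq\Sc_0$, and \eqref{eq:lie} gives $p\ge-\epsilon$ on $\Omega\setminus\{0\}$. Theorem~\ref{thm:quartic} now yields
\[
\sigma+2\dim\Vc_n\ge c\,(\rho/2b)^{n/4-3}
\]
for large $\rho$, which proves the claim.
\end{proof}

\begin{remark}
The proof only uses that accepted models belong to $\Sc_0$. The lower bound therefore holds even if no positive margin is guaranteed. It also covers formulations that are joint in $(P,g)$, by setting $P=I$.
\end{remark}

\begin{remark}
For $\Dc=[-1,1]^n$, the exponent in Theorem~\ref{thm:quartic} is optimal up to the additive constant $3$. Apply \eqref{eq:lmi} to the periodic function $1+p(\sin\xi_1,\dots,\sin\xi_n)/(2\epsilon)$ in place of $\phi_g$, with $K=C/\epsilon$, and add the constraints $|p|\le1$. The resulting formulation satisfies the hypotheses of the theorem and has size $O(\epsilon^{-n/4})$.
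\end{remark}

\section{Examples}\label{sec:ex}
In this section, we verify the assumptions for common kernels and discuss two special cases.

\paragraph{Kernels.} Consider a kernel $k(x,x')I$. Assumption (A1) holds if $k$ is of class $C^{10}$ near $\Omega\times\Omega$ \cite{Zhou}. For $k=(1+x^\T x')^r$ with $r\ge5$, assumption (A2) holds with $w=1$. For the Gaussian kernel $k=\exp(-b\|x-x'\|^2)$, the RKHS contains $e^{-b\|x\|^2}q(x)$ for every polynomial $q$ \cite{SHS}, so (A2) holds with $w=e^{b(1-\|x\|^2)}$. Adding a linear kernel, which places the identity map in $\Hc$ as assumed in \cite{KS}, preserves both assumptions. Both also hold for the Sobolev spaces on $\Omega$ of order greater than $5+n/2$. In all these cases, \eqref{eq:main} holds for $n\ge13$.

\paragraph{Cubic vector fields.} The example in \cite{KS} is a cubic system. If $\Hc$ is only assumed to contain the cubic polynomial fields, the lower bound holds with the loss of one dimension. For $p\in\Vc_{n-1}$, let $\tilde p(x)=x_n^4\,p(x_1/x_n,\dots,x_{n-1}/x_n)$ and take $g_p=-x-\nabla\tilde p/(4\epsilon)$. Euler's identity gives
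\[
x^\T g_p(x)=-\|x\|^2-\tilde p(x)/\epsilon .
\]
Hence $p\ge0$ implies $g_p\in\Sc_1$. Evaluation at $x=(u/2,1/2)$ shows that $g_p\in\Sc_0$ implies $p(u)\ge-16\epsilon$ for $\|u\|\le1$. With $\epsilon=C/\rho$, the proof of Theorem~\ref{thm:lower} gives $\sigma^*(\rho)\ge c\,\rho^{(n-13)/4}$ for $n\ge14$ and large $\rho$.

\paragraph{Point constraints.} A better placement of the grid points of \cite{KS} cannot reach the bound of Theorem~\ref{thm:upper}. Assume (A1) and (A2), let $1/2\le\|x_0\|\le1$, and consider
\[
g(x)=-w(x)\big(\|x-x_0\|^2/\epsilon-1\big)x .
\]
For $\epsilon=C/\rho$ and large $\rho$, this field has norm at most $\rho$. It satisfies $x^\T g(x)\le-\|x\|^2$ whenever $\|x-x_0\|^2\ge2\epsilon$, and in particular near the origin. However, $x_0^\T g(x_0)>0$. A valid grid must therefore contain a point within $\sqrt{2\epsilon}$ of every such $x_0$, and so it has at least $c\,\rho^{n/2}$ points.

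\section{Conclusion}
We have studied the number of matrix entries needed to impose a Lyapunov inequality on the models of norm at most $\rho$ in a smooth RKHS. Local SOS constraints reduce it from $O(\rho^n\log\rho)$ to $O(\rho^{n/4})$. For kernels satisfying (A2) and $n\ge13$, no semidefinite formulation lowers the exponent by more than $3$.

The constant in the lower bound comes from a compactness argument and is not explicit. The bound says nothing for $n\le12$, and it does not cover schemes that select constraints adaptively from the data. If size is measured by the total order $\sum_j\ell_j$ instead of the number of entries, our results place the optimal exponent between $n/8-3/2$ and $n/4$. Closing that gap, and finding the exact additive constant in \eqref{eq:main}, remain open.

\end{document}
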